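# Finding Feasible Vectors of Edmonds–Giles Polyhedra with $\tilde O(n^2\log U)$ Exchange Capacities

Claude

*Autonomous unpublished manuscript*

A randomized algorithm is given which finds an integer vector of an Edmonds–Giles polyhedron on $n$ nodes, or a set proving that the polyhedron is empty. The data are integers, the submodular function is accessible only through exchange capacities at bases, and one base is given (for intersecting families none is needed). If $U$ bounds the given numbers, the expected number of capacities computed is $\tilde O(n^2\log U)$. The best earlier bound is $O(n^3)$, and $\Omega(n^2)$ capacities are shown to be necessary even for $0,1$ data. The remaining work consists mainly of $\tilde O(n\log U)$ ordinary minimum cost flow computations. The algorithm is not strongly polynomial. Its analysis rests on an extension of Razborov's bound for submodular complexity measures.

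## 1. Introduction

The polyhedra of Edmonds and Giles [4], also called submodular flow polyhedra, provide a common setting for circulations and polymatroid intersections. Frank [7] characterized when such a polyhedron is nonempty. He found an integer vector in it by augmenting paths, chosen by the lexicographic rule of Schönsleben [18] and of Lawler and Martel [13]. His algorithm consults the submodular function only to learn the capacity of a jumping arrow at the current solution. These numbers are known as *exchange capacities*, and their count has become a standard measure for submodular flow algorithms.

Frank's algorithm computes $O(n^5)$ capacities on $n$ nodes. Tardos, Tovey and Trick [19] reduced this to $O(n^4)$ and Fujishige and Zhang [10] to $O(n^3)$; see also Frank and Miklós [8]. We know of no smaller bound for the general problem, even when the data are small integers. For the minimum cost problem with bounds at most $U$ and costs at most $C$, scaling algorithms compute $O(n^4\log U)$ or $O(n^4\log C)$ capacities [6, 11].

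Cutting plane methods work with a different oracle. Lee, Sidford and Wong [14] solve the minimum cost problem with $O(n^2\log(nUC))$ *evaluations* of the function and $n^3\log^{O(1)}(nUC)$ further steps. Ene and Nguyen [5] recently gave a strongly polynomial bound of the same shape for minimizing a submodular function. These methods generate about $n$ greedy vectors, and a single greedy vector may cost $\Omega(n^2)$ exchange capacities (see Section 7). Their direct simulation is therefore again cubic, as is their arithmetic.

The purpose of this paper is to lower the exponent from three to two. For integer data bounded by $U$ and a given starting base, we find a feasible vector or a violating set with an expected $\tilde O(n^2\log U)$ capacities. Here $\tilde O$ hides a fixed power of $\log(n\log U)$. This improves on [10] whenever $\log U\le n^{1-\gamma}$ for a fixed $\gamma>0$. For polynomially bounded $U$ it is optimal up to logarithmic factors, and the whole expected running time is then
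$$\tilde O(n^2h)+n(m+n)^{1+o(1)},$$
where $m$ is the number of arrows and $h$ is the time for one capacity. Unlike [7, 10], the method uses random choices and multiplication, and it gives no improvement for arbitrary real data.

Instead of following augmenting paths, we aim at a distant point and approach it in many small exchanges. If the way is blocked, the blocking set becomes a cutting plane. An inequality proved in Section 4 shows that $\tilde O(n)$ such sets suffice to go halfway to a solution.

The random sets in the proof of that inequality are Razborov's [17]. His argument needs bounds on both the generating sets and their complements; the additional point here is to dispense with the complements. We also borrow Bregman's projections [3], the estimation of transportation costs by random nested partitions (see, for example, [1]), and isolation by random costs [12, 16].

In Section 3 the main theorem and its minimum cost version are reduced to one lemma, which is proved in Sections 4 and 5. Section 6 treats intersecting families and discrete separation, and Section 7 gives the lower bound. An arithmetic operation or comparison counts as one step, and logarithms are to base two.

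## 2. Preliminaries

Let $G=(V,E)$ be a digraph with $n\ge2$ nodes and $1\le m=O(n^2)$ arrows. For $x\in\mathbb R^E$, let $\rho_x(X)$ and $\delta_x(X)$ be the sums of $x$ over the arrows entering and leaving $X$. The modular function $\lambda_x=\rho_x-\delta_x$ is identified with a vector in $\mathbb R^V$. We write $\chi_X$ for the incidence vector of $X$, $\bar X$ for $V-X$, and $\|\cdot\|$ for the $\ell_1$-norm.

Let $b'$ be an integer-valued function on a crossing family $\mathscr B$, submodular on crossing pairs, and put
$$B=\{z\in\mathbb R^V: z(V)=0,\ z(X)\le b'(X)\text{ for }X\in\mathscr B\}.$$
The elements of $B$ are called *bases*, and we assume that there is one. By a theorem of Fujishige [9], $B$ is also defined by a function $b:2^V\to\mathbb Z\cup\{+\infty\}$ which is submodular on all pairs and has $b(\varnothing)=b(V)=0$. For $f\le g$, where $f$ may take the value $-\infty$ and $g$ the value $+\infty$, we consider the system
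$$f\le x\le g,\qquad \lambda_x\in B. \tag{1}$$
Two known facts will be used. For integer $f,g$ the solutions of (1) form an integer polyhedron [4]. For real $f,g$ the system has a solution if and only if
$$\rho_f(X)-\delta_g(X)\le b(X)\qquad\text{for all }X\subseteq V; \tag{2}$$
see [7, Theorem 1].

The *slack* $\sigma_z=b-z$ of a base $z$ is nonnegative and submodular. The sets of slack zero are *tight*, and they are closed under union and intersection. Our only access to $B$ is an oracle which, given a base $z$ and nodes $u\ne v$, returns
$$c(z;u,v)=\max\{\alpha: z+\alpha(\chi_u-\chi_v)\in B\}=\min\{\sigma_z(X):u\in X,\ v\notin X\}.$$
The value may be infinite. This is oracle (A) of [7], restricted to feasible $z$.

Adding $\alpha(\chi_u-\chi_v)$ to $z$ is an *exchange* on $(u,v)$. It is *full* if $\alpha=c(z;u,v)$. The smallest tight set containing $u$ is $T(u)=\{u\}\cup\{v:c(z;u,v)>0\}$. An exchange on $(u,v)$ does not enlarge $T(u)$, since a positive amount requires $v\in T(u)$. A full exchange removes $v$ from $T(u)$. We also have
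$$\sigma_z(X)\le\sum_{u\in X,\ v\notin X}c(z;u,v). \tag{3}$$
Indeed, if $X_{uv}$ attains $c(z;u,v)$, then $X=\bigcup_u\bigcap_vX_{uv}$, and $\sigma_z$ is subadditive for both operations.

The *prefixes* of an ordered partition $\mathscr D=(D_1,\dots,D_q)$ of $V$ are the sets $S_i=D_1\cup\dots\cup D_i$. Let $B(\mathscr D)$ be the set of bases for which all prefixes are tight. The following lemma is standard.

**Lemma 1.** *Given a base $z$, each of the following takes $O(n^2)$ calls and steps:*

(a) *finding $z'\in B(\mathscr D)$ with $\|z'-z\|\le2\sum_i\sigma_z(S_i)$, if this sum is finite;*

(b) *deciding whether a given vector $z'$ with $z'(V)=0$ is a base.*

*Proof.* (a) For $i=1,2,\dots$ and each $u\in D_i$ in turn, make full exchanges on all pairs $(u,v)$ with $v\notin S_i$. Afterwards $T(u)\subseteq S_i$. This set stays tight, since no later exchange lowers an entry in $S_i$. Hence $S_i$ ends as a union of tight sets. Each exchange lowers $\sum_i\sigma_z(S_i)$ by at least its amount.

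(b) Take $u$ with $z(u)<z'(u)$. For each $v$ with $z(v)>z'(v)$, make the largest exchange on $(u,v)$ that does not carry either entry past $z'$. If still $z(u)<z'(u)$, then $T(u)$ contains no $v$ with $z(v)>z'(v)$, so $z'$ violates the inequality for $T(u)$. Otherwise continue with the next $u$, until $z=z'$. ∎

## 3. Feasible Vectors

By a *flow problem* we mean an ordinary minimum cost flow problem with explicit data. The time needed to set it up is counted with it.

**Theorem 1.** *Let $f,g$ be integer and let an integer base be given. Let $U\ge2$ bound the absolute values of the entries of this base and of the finite entries of $f,g$. There is a randomized algorithm which always returns an integer solution of (1) or a set violating (2). In expectation it uses $\tilde O(n^2\log U)$ oracle calls and steps, together with $\tilde O(n\log U)$ flow problems. Each flow problem has $m+\tilde O(n)$ arrows and numbers of $O(\log U+\log^2n)$ bits.*

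A flow problem with $k$ arrows and $p$-bit data can be solved in time $k^{1+o(1)}p^{O(1)}$ [2]. This gives the running time stated in the introduction.

**Theorem 1A.** *Suppose in addition that $f,g$ are finite and (1) is solvable. Let $w\in\mathbb Z^E$ and $\|w\|_\infty\le C$, where $C\ge1$. With probability at least $1/2$, an integer solution minimizing $wx$ is found within the same bounds, with $\log n$ replaced by $\log(nC)$ in the logarithmic factors and bit lengths.*

Both theorems are consequences of the next lemma.

**Halfway Lemma.** *Let $f'\le g'$ be finite bounds, $w$ a cost vector, $z$ a base and $\beta$ a number. Let $\varepsilon\le R$ be powers of two such that $\|\lambda_x-z\|\le R$ and $|wx-\beta|\le R$ whenever $f'\le x\le g'$. There is a randomized procedure which either fails or returns a vector $x$ and a base $z'$ with*
$$f'\le x\le g',\qquad wx\le\beta,\qquad \|z'-\tfrac12(z+\lambda_x)\|\le\varepsilon .$$
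*For some $L=O(\log^2n+\log(R/\varepsilon))$ it uses $O(n^2L^{10})$ calls and steps, and $O(nL^7)$ flow problems with $m+O(nL^4)$ arrows. It succeeds with probability at least $1/2$ if there is an $x^*$ with*
$$f'\le x^*\le g',\qquad \lambda_{x^*}\in B,\qquad wx^*\le\beta-\varepsilon. \tag{4}$$

For the next two lemmas, suppose that $w$ is an integer vector with $\|w\|_\infty\le C$ and that $wx$ has a finite minimum $\omega$ over (1). Put $M=mC+1$. For $f\le x\le g$ and $z\in B$ define
$$\operatorname{val}(x,z)=wx+M\|\lambda_x-z\|.$$

**Lemma 2.** *Let $F=\operatorname{val}(x,z)-\omega$. Then $\|\lambda_x-z\|\le F$, and some optimal solution $x^*$ has $\|x-x^*\|_\infty\le F$.*

*Proof.* Put $\Delta=\|\lambda_x-z\|$, $f'=\max(f,x-\Delta)$ and $g'=\min(g,x+\Delta)$. These bounds satisfy (2). Indeed, for any $X$ the left-hand side is either the same as for $f,g$, or at most $\lambda_x(X)-\Delta\le z(X)$. So there is a solution $y$ with $\|y-x\|_\infty\le\Delta$. It satisfies $0\le wy-\omega\le F-\Delta$.

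Let $x^*$ be an optimal solution minimizing $\theta=\|y-x^*\|_\infty$. It is enough to show $\theta\le wy-\omega$, so assume the contrary. The feasible directions at $x^*$ that lie in $[-1,1]^E$ form a polytope of type (1) with integer data, given by the zero function on the tight sets. Hence $(y-x^*)/\theta$ is a convex combination of $0,\pm1$ feasible directions. Their costs are nonnegative integers with mean less than one, so one of them has cost zero. This direction agrees with $(y-x^*)/\theta$ wherever the latter is $\pm1$. A small step along it decreases $\theta$, a contradiction. ∎

**Lemma 3.** *Suppose that $f,g$ are integer, and that we are given an integer pair $(x,z)$ and an integer $F\le(nC)^{O(1)}U$ with $\operatorname{val}(x,z)\le\omega+F$. Then an integer optimal solution is found with probability at least $1/2$ within the bounds of Theorem 1A.*

*Proof.* We work in stages, each of which replaces $F$ by $7F/8$. By Lemma 2 we may assume $\|\lambda_x-z\|\le F$; otherwise an earlier stage has failed and we give up. Put $f'=\max(f,x-F)$ and $g'=\min(g,x+F)$. Let $R$ be the least power of two that is at least $2MF$, and $\varepsilon$ the largest power of two that is at most $F/(8M)$. Apply the Halfway Lemma with each of the five values
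$$\beta=\operatorname{val}(x,z)-F+iF/4,\qquad i=1,\dots,5.$$
The hypotheses on $R$ hold for all five. One of them lies in $[\omega+F/4,\ \omega+F/2]$, and for it (4) holds by Lemma 2. A successful run with this $\beta$ returns a pair $(y,z')$ such that
$$\operatorname{val}\bigl(\tfrac12(x+y),z'\bigr)\le\tfrac12\bigl(\operatorname{val}(x,z)+\beta\bigr)+M\varepsilon\le\omega+\tfrac78F.$$
Repeat each run $O(\log(nC\log U))$ times. Among the old pair and all pairs $(\frac12(x+y),z')$ obtained, keep one of least value. After $O(\log(nUC))$ stages we have $F\le1$, with failure probability at most $1/8$.

Now restrict (1) to $\lfloor x\rfloor-1\le y\le\lceil x\rceil+1$. By Lemma 2 the resulting integer polytope contains an optimal solution. Replace $w$ by $73m^2w+w'$, where the entries of $w'$ are independent and uniform in $\{1,\dots,24m\}$. Every vertex optimal for the new costs is optimal for $w$.

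As a function of one entry $w'(e)$, the new optimum is concave and piecewise linear with at most four slopes. Two optimal vertices can differ in $e$ only at one of its breakpoints, of which there are at most three. Thus the optimal solution is unique with probability at least $7/8$.

Run the stages again for the new bounds and costs, with the corresponding $M$. We may start from the present pair and $F=4M$. Stop when $F<1/2$; the failure probability is again at most $1/8$. By Lemma 2, rounding $x$ to the nearest integer vector gives the unique optimal solution.

Throughout, $R/\varepsilon=(nC)^{O(1)}$ and so $L=O(\log^2(nC))$. The bounds follow. Bit lengths are checked at the end of Section 5. ∎

*Proof of Theorem 1A.* Apply Lemma 3 to $x=f$ and the given base. ∎

*Proof of Theorem 1.* Fix a node $s$. For each $v\ne s$ adjoin arrows $sv$ and $vs$ with bounds $0,+\infty$ and cost one. Give the old arrows cost zero. The enlarged system is solvable and $\omega\ge0$. Apply Lemma 3 to the given base and any integer $x$ within the bounds that has $\|x\|_\infty\le U$. Test the resulting vector $x$ by Lemma 1(b), and start again if it is not a solution.

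Let $x^\circ$ be the restriction of $x$ to $E$. Put $z=\lambda_x$ and $D=z-\lambda_{x^\circ}$. If $D=0$, return $x^\circ$. Otherwise form the auxiliary digraph, as in [7]. It has an arrow $uv$ if $c(z;u,v)>0$, if $uv\in E$ and $x(uv)<g(uv)$, or if $vu\in E$ and $x(vu)>f(vu)$. Let $X$ be the set reachable from $\{v:D(v)<0\}$. It is tight by (3). If $X$ contains no node with $D(v)>0$, then
$$b(X)=z(X)<\lambda_{x^\circ}(X)=\rho_f(X)-\delta_g(X),$$
and we return $X$. In the remaining case we start again.

This last case cannot occur when $x$ is optimal. A sufficiently small augmentation along a path from a negative to a positive entry of $D$ keeps $z$ in $B$, by convexity, and lowers $|D|$ at both ends. But the least cost at which the new arrows produce $D$ is $\sum_{v\ne s}|D(v)|$. Hence the expected number of attempts is at most two. ∎

## 4. An Inequality for Atoms

The *atoms* of sets $X_1,\dots,X_p$ are the classes of nodes that none of these sets separates. The slack of an atom may be infinite even when all the $X_j$ are tight. Nevertheless, the slacks of the $X_j$ limit every displacement that is possible in both directions.

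**Atom Lemma.** *If $z+d$ and $z-d$ are bases, then*
$$\sum_{A}|d(A)|\le6\sum_{j=1}^p\sigma_z(X_j),$$
*where $A$ runs over the atoms of $X_1,\dots,X_p$.*

*Proof.* Write $\sigma=\sigma_z$ and assume that the right-hand side is finite. For $y\in\mathbb Z^V$ let $\hat\sigma(y)=\sum_{i\in\mathbb Z}\sigma(\{v:y(v)\ge i\})$. This is the Lovász extension of $\sigma$, and it is subadditive [15]. Its definition shows that it is unchanged by adding $\chi_V$, and that $S\mapsto\hat\sigma(y+\chi_S)$ is submodular. Since $|d(X)|\le\sigma(X)$ for all $X$, we have $|dy|\le\hat\sigma(y)$.

Put $y_j=\chi_{X_1}+\dots+\chi_{X_j}$. Let $S_j$ be a uniformly random union of atoms of $X_1,\dots,X_j$, and set
$$e_j=\mathbb E\,\hat\sigma(y_j+\chi_{S_j}),\qquad h_j=\hat\sigma(y_j)<\infty.$$
Thus $e_0=h_0=0$.

*Claim.* $2e_j+h_j\le2e_{j-1}+h_{j-1}+3\sigma(X_j)$.

Write $X=X_j$ and $\psi(S)=\hat\sigma(y_j+\chi_S)$. If $S,S'$ are independent copies of $S_{j-1}$, then
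$$Z=(S\cap X)\cup(S'\cap\bar X)=(S\cup\bar X)\cap(S'\cup X)$$
is distributed as $S_j$. Submodularity gives
$$\psi(Z)+\psi(\varnothing)\le\psi(S\cap X)+\psi(S'\cap\bar X),$$
$$\psi(Z)+\psi(V)\le\psi(S\cup\bar X)+\psi(S'\cup X).$$
Add these inequalities and take expectations. Then apply submodularity to the pairs $S,X$ and $S,\bar X$. As $\psi(\varnothing)=\psi(V)=h_j$, we obtain
$$2e_j+2h_j\le2\,\mathbb E\,\psi(S)+\psi(X)+\psi(\bar X).$$
By subadditivity, $\mathbb E\,\psi(S)\le e_{j-1}+\sigma(X)$ and $\psi(X)\le h_j+\sigma(X)$. Finally, $\psi(\bar X)=\hat\sigma(y_{j-1}+\chi_V)=h_{j-1}$. The claim follows.

Consequently $2e_p\le3\sum_j\sigma(X_j)$. Let $Y$ be the union of the atoms on which $d$ has positive sum. Take $S=S_p$ and $\psi(\cdot)=\hat\sigma(y_p+\chi_{\cdot})$. Then
$$d(Y)=d\cdot(y_p+\chi_{S\cup Y})-d\cdot(y_p+\chi_{S-Y})\le\psi(S\cup Y)+\psi(S-Y)\le\psi(S)+\psi(S\triangle Y).$$
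The set $S\triangle Y$ has the same distribution as $S$, so $d(Y)\le2e_p$. Since $d(V)=0$, the sum to be bounded is $2d(Y)$. ∎

## 5. Proof of the Halfway Lemma

Let $\nu$ be the least power of two that is at least $n$, and put $\varepsilon_0=\varepsilon/\nu$. We first discard the directions in which $B$ is very thin.

**Lemma 4.** *With $O(n^2\log n)$ calls and steps one can find an ordered partition $\mathscr D$, a base $z_0\in B(\mathscr D)$ and a power of two $r$ with $\varepsilon_0n^{-O(\log n)}\le r\le\varepsilon_0$ such that*

(a) *$\|z_0-z\|\le\varepsilon_0$, and every base is within distance $\varepsilon_0$ of $B(\mathscr D)$;*

(b) *$z_0+\xi\in B$ whenever $\|\xi\|\le r$ and $\xi(D)=0$ for all $D\in\mathscr D$.*

*Proof.* We maintain $z\in B(\mathscr D)$ and a threshold $\alpha$, starting with $\mathscr D=(V)$ and $\alpha=\varepsilon_0/4$. Join two nodes of the same block if their exchange capacity is at least $\alpha$ in some direction. Call this graph $H_\alpha$. Its *defect* is its number of components minus $|\mathscr D|$.

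While the defect is positive, put $\alpha'=\alpha/\nu^3$. If the defect of $H_{\alpha'}$ is at most half that of $H_\alpha$, replace $\alpha$ by $\alpha'$. Otherwise replace each block by its components in $H_{\alpha'}$, in any order. Move $z$ to the new face by Lemma 1(a), and replace $\alpha$ by $\alpha/2$.

We examine the second case before the move. A new prefix $Y$ lies between two consecutive old prefixes $S\subset S'$. Put $Y'=S\cup(S'-Y)$. The capacity from an earlier to a later old block is zero, so (3) bounds both $\sigma_z(Y)$ and $\sigma_z(Y')$ by $n^2\alpha'/4$. For any $z^*$ in the old face,
$$\sigma_{z^*}(Y)=\sigma_z(Y)+(z^*-z)(Y')\le\sigma_z(Y)+\sigma_z(Y')\le n^2\alpha'/2.$$
By Lemma 1(a), $z^*$ is within distance $n^3\alpha'\le\alpha$ of the new face. In particular $z$ moves by at most $\alpha$, so each capacity changes by at most $\alpha/2$. Every edge of the old $H_\alpha$ is therefore an edge of the new $H_{\alpha/2}$. The new defect is at most the old defect of $H_\alpha$ minus that of $H_{\alpha'}$.

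In both cases the defect is at least halved. There are thus $O(\log n)$ rounds, and the distances add up to at most $\varepsilon_0/2$.

Finally choose a spanning tree of $H_\alpha$ in each block, and orient its edges $uv$ so that $c(z;u,v)\ge\alpha$. Put $r=\alpha/(2\nu)$. By convexity, $z+\sum\mu_{uv}(\chi_u-\chi_v)$ is a base whenever all $\mu_{uv}\in[0,2r]$. Let $z_0$ be the point with all $\mu_{uv}=r$. It is within $\varepsilon_0/4$ of the current $z$. Every $\xi$ as in (b) is a combination of the vectors $\chi_u-\chi_v$ with coefficients in $[-r,r]$, which proves (b). ∎

Write $\sigma_0=\sigma_{z_0}$. Put $L=\lceil c_0\log(nR/r)\rceil$, and let $\kappa$ be the largest power of two not exceeding $1/(192L^2)$. Set
$$N=12nL^2/\kappa^2,\qquad R_k=2^{1-k}R\quad(1\le k\le L).$$
Since $N=O(nL^6)$, the absolute constant $c_0$ can be chosen so that
$$NR_L\le r,\qquad n^2L\,e^{-(L-1)/2}\le\tfrac14. \tag{5}$$

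The procedure maintains partitions $\mathscr P_1,\dots,\mathscr P_L$ of $V$, each refining the next. Initially all are equal to $\mathscr D$, and $\mathscr P_L$ never changes. We use a vector $a$ of $2nL$ variables $a_k^+(v),a_k^-(v)$, and write
$$d_k=a_k^+-a_k^-,\qquad d=d_1+\dots+d_L.$$
Let $K$ be the polytope of pairs $(x,a)$ satisfying
$$\begin{gathered}f'\le x\le g',\qquad R_k\le a_k^\pm(v)\le2R,\\ d_k(A)=0\quad(A\in\mathscr P_k),\qquad \|\lambda_x-z_0-2d\|_\infty\le\varepsilon_0.\end{gathered}$$
Refining the partitions can only shrink $K$. If $(x,a)\in K$, $wx\le\beta$ and $z'=z_0+d$ is a base, then $(x,z')$ is a valid output, because
$$\|z'-\tfrac12(z+\lambda_x)\|\le\tfrac12(n+1)\varepsilon_0\le\varepsilon.$$

Let $X\subseteq V$. For each $A\in\mathscr P_k$ choose the smaller of $A\cap X$ and $A-X$, breaking ties arbitrarily. Let $I$ be the set of pairs $(v,k)$ with $v$ in a chosen side, and define
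$$W(a)=\sum_{(v,k)\in I}\bigl(a_k^+(v)+a_k^-(v)\bigr).$$
On $K$ we have $d(X)=\sum_{(v,k)\in I}\pm d_k(v)$, with signs independent of $a$. In particular $|d(X)|\le W(a)$.

Let $\Sigma$ be the set of numbers $2^i(1+j\kappa)$, where $i\in\mathbb Z$ and $j=0,\dots,1/\kappa-1$. Consecutive members of $\Sigma$ have ratio at most $1+\kappa$.

**Lemma 5.** *Given $(x,a)\in K$, with $O(nL^4)$ calls and steps one can either verify that $z_0+d$ is a base, or find a set $X$ and its slack such that*
$$r/2\le\sigma_0(X)\le d(X)+\kappa W(a). \tag{6}$$

*Proof.* Match positive against negative entries of $d_k$ inside each part of $\mathscr P_k$. This writes $d_k$ as a sum of at most $n$ *moves* $\alpha(\chi_u-\chi_v)$, where $\alpha>0$, $d_k(u)>0>d_k(v)$, and $u,v$ lie in one part. Let $p_1,p_2,\dots$ be the moves of all levels. A move whose ends are separated by $X$ has an end in a chosen side. Hence $\sum_i|p_i(X)|\le W(a)$ for every $X$.

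Let $\tau_0$ be the largest power of two not exceeding $r/(2nLR)$. By Lemma 4(b), $z_0+\tau_0d$ is a base. Run through the consecutive pairs $\tau<\tau'$ of $\Sigma\cap[\tau_0,1]$. Pass from $z_0+\tau d$ to $z_0+\tau'd$ by the exchanges $(\tau'-\tau)p_i$, testing each with one call. There are $O(L/\kappa)=O(L^3)$ such passes, each with at most $nL$ exchanges. If all succeed, we reach $z_0+d$.

Suppose that an exchange on $(u,v)$ exceeds the capacity. Make the full exchange instead, and compute $X=T(u)$ with $n-1$ calls. Then $v\notin X$. The current base has the form $z_0+\tau d+\sum\mu_ip_i$ with $0\le\mu_i\le\kappa\tau$, and $X$ is tight for it. Therefore
$$\sigma_0(X)=\tau d(X)+\sum\mu_ip_i(X)\le\tau\bigl(d(X)+\kappa W(a)\bigr).$$
Since $\sigma_0(X)\ge0$ and $\tau\le1$, the upper bound follows. The nodes $u,v$ lie in one block of $\mathscr D$, so Lemma 4(b) gives the lower bound. ∎

With such a set $X$ we associate the affine function
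$$\ell(a')=d'(X)+16\kappa W(a')-\sigma_0(X),$$
where $d'$ belongs to $a'$. We also associate with it the power of two $t$ for which $\kappa/4<tW(a)\le\kappa/2$. By (6), $W(a)\ge r/4$. Also $W(a)\ge R_k$ if some $(v,k)$ is in $I$. Thus
$$t\le1/r,\qquad tR_k\le1\quad\text{for }(v,k)\in I. \tag{7}$$

Next we define a piecewise linear substitute $\varphi$ for the negative natural logarithm. Between consecutive members $s<s'$ of $\Sigma$, its slope is minus the largest member of $\Sigma$ not exceeding $1/s$. The function $\varphi$ is convex, and every subgradient $\gamma$ at a point $\alpha>0$ satisfies $(1+\kappa)^{-1}\le-\gamma\alpha\le1+\kappa$. It follows that the slopes outside $[(1-4\kappa)\alpha,(1+4\kappa)\alpha]$ differ from $\gamma$ by at least $\kappa/\alpha$. Hence, for $\alpha'>0$ and $0\le p\le\kappa/\alpha$,
$$\varphi(\alpha')-\varphi(\alpha)-\gamma(\alpha'-\alpha)\ge p\bigl(|\alpha'-\alpha|-4\kappa\alpha\bigr). \tag{8}$$
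Let $\Phi_0(a)$ be the sum of $\varphi$ over the entries of $a$. It varies by at most $2nL^2$ within the bounds on $a$.

**Lemma 6.** *Let $\Psi$ be $\Phi_0$ plus an affine function of $(x,a)$, and let $(x,a)$ minimize $\Psi$ on $K$. If $X$ satisfies (6), then*
$$\min_K(\Psi+t\ell)\ge\min_K\Psi+\tfrac74\kappa^2.$$

*Proof.* Write $W=W(a)$ and let $(x',a')\in K$. Let $i$ run over the variables occurring in $W$, and put $\Delta=\sum_i|a_i'-a_i|$. By optimality there are subgradients at the entries of $a$ such that $\Psi(x',a')-\Psi(x,a)$ is at least the sum of the corresponding left-hand sides of (8). We apply (8) with $p=2t\le\kappa/a_i$ to the variables $a_i$, and with $p=0$ to the others. This gives
$$\Psi(x',a')-\Psi(x,a)\ge2t(\Delta-4\kappa W).$$
By (6), $\ell(a)\ge15\kappa W$. The expression for $d(X)$ on $K$ gives $\ell(a')\ge\ell(a)-2\Delta$. Adding, we find
$$\Psi(x',a')+t\ell(a')-\Psi(x,a)\ge7\kappa tW\ge\tfrac74\kappa^2.\qquad∎$$

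We can now describe an iteration. Suppose that $j$ sets $X_1,\dots,X_j$ have been found, with associated $I_i,W_i,\ell_i,t_i$. For the current $K$ put
$$\Phi_j=\Phi_0+\sum_{i\le j}t_i\ell_i,\qquad \Gamma_j(\mu)=\min_K\bigl(\Phi_j(a)+\mu(wx-\beta)\bigr),\qquad \Gamma_j^*=\sup_{\mu\ge0}\Gamma_j(\mu).$$

Computing $\Gamma_j(\mu)$ is a flow problem. Adjoin to $G$ one node for every part of every $\mathscr P_k$. Join it to each $v$ in the part by two opposite arrows, carrying $2a_k^+(v)$ out of $v$ and $2a_k^-(v)$ into $v$. One further node absorbs the errors, through arrows with bounds $\pm\varepsilon_0$. The demand at $v$ is $z_0(v)$. Each convex cost has $O(L/\kappa)$ linear pieces, which become parallel arrows. Altogether there are $m+O(nL^4)$ arrows.

We need a multiplier $\mu\ge0$ and a minimizer $(x,a)$ for it such that
$$wx\le\beta,\qquad \Gamma_j(\mu)\ge\Gamma_j^*-\kappa^2/2. \tag{9}$$
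Note that $\Gamma_j$ is concave and $R$-Lipschitz, and that any minimizer supplies the supergradient $wx-\beta$. If the minimizer for $\mu=0$ has $wx\le\beta$, it satisfies (9).

Otherwise let $\bar\mu$ be the least power of two exceeding $(2nL^2+8nLNR/r)/\varepsilon$. By (7), for $j\le N$ the numerator bounds the variation of $\Phi_j$ on $K$. So if some point of $K$ has $wx\le\beta-\varepsilon$, every minimizer for $\bar\mu$ has $wx\le\beta$. Bisect $[0,\bar\mu]$ until its length is $\kappa^2/(2R)$, keeping a minimizer with $wx>\beta$ at the left end and one with $wx\le\beta$ at the right end. The right end then satisfies (9). This takes $O(L)$ flow problems. If $K$ is empty, or the minimizer for $\bar\mu$ has $wx>\beta$, the procedure fails.

Apply Lemma 5 to $(x,a)$. If $z_0+d$ is a base, we are done. Otherwise we obtain $X_{j+1}$ and its associated data. Draw $\vartheta$ uniformly from $[0,1]$, and split all parts of $\mathscr P_k$ by $X_{j+1}$ for every $k<L$ with $\vartheta\le t_{j+1}R_k$. The partitions remain nested. Lemma 6 and (9) give
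$$\Gamma_{j+1}^*\ge\Gamma_j^*+\kappa^2. \tag{10}$$
After $N$ sets have been found, the procedure fails. The bounds on calls, steps and flow problems are now clear.

It remains to estimate the probability of success under (4). Choose $z^*\in B(\mathscr D)$ within distance $\varepsilon_0$ of $\lambda_{x^*}$, and put
$$d^*=\tfrac12(z^*-z_0),\qquad \sigma^*=\sigma_{z_0+d^*}=\sigma_0-d^*.$$
Then $\|d^*\|\le R$. These objects do not depend on the random choices. Let $Z_k$ be the set of indices $j$ for which $X_j$ has been used to split $\mathscr P_k$.

**Lemma 7.** *At any time there is a point $(x^*,a^*)\in K$ whose vectors $d_k^*$ add up to $d^*$ and satisfy*
$$\|d_1^*\|\le R,\qquad \|d_{k+1}^*\|\le6\sum_{j\in Z_k}\sigma^*(X_j)\quad(1\le k<L).$$
*The two entries of $a^*$ belonging to $(v,k)$ have sum $|d_k^*(v)|+2R_k$.*

*Proof.* Put $q_0=d^*$. Obtain $q_k$ from $q_{k-1}$ by cancelling positive against negative entries inside each part of $\mathscr P_k$, as long as possible. Let $d_k^*=q_{k-1}-q_k$. Then $d_k^*$ has sum zero on each part, and $\|d_k^*\|\le\|q_{k-1}\|\le R$. As the partitions are nested,
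$$\|q_k\|=\sum_{A\in\mathscr P_k}|d^*(A)|.$$
In particular $q_L=0$.

The parts of $\mathscr P_k$ are the atoms of the sets $X_j$ $(j\in Z_k)$ and the prefixes of $\mathscr D$. The prefixes are tight at $z_0+d^*$, which is the midpoint of the bases $z_0$ and $z^*$. The Atom Lemma therefore gives $\|q_k\|\le6\sum_{j\in Z_k}\sigma^*(X_j)$. Define $a^*$ by adding $R_k$ to the positive and to the negative part of $d_k^*$. Then $(x^*,a^*)\in K$. ∎

Thus under (4) the search for a multiplier never fails. Define the *load* of $(v,k)$ to be $R_k\sum_{j:(v,k)\in I_j}t_j$.

**Lemma 8.** *With probability at least $3/4$, no load ever exceeds $L-1$.*

*Proof.* For $k=L$ the load is at most one, by (5) and (7). Let $k<L$. When $(v,k)\in I_j$, the load grows by $p=t_jR_k\le1$. With conditional probability $p$ the partition $\mathscr P_k$ is then split, and the part containing $v$ shrinks to at most half its size.

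Let $\pi$ count these events, so that $\pi\le\log n$. Since $1-p/2\le e^{-p/2}$, the quantity $2^{-\pi}e^{\text{load}/2}$ is a supermartingale. Hence the final value of $e^{\text{load}/2}$ has expectation at most $n$. Markov's inequality and (5), applied over all pairs $(v,k)$, finish the proof. ∎

Stop the analysis when the procedure ends, or at the end of the first iteration in which a load exceeds $L-1$. Let $J\le N$ be the number of sets found by then. By (7), all loads are at most $L$ at that time. Put
$$S=\sum_{j\le J}t_j\sigma^*(X_j),\qquad Y=\sum_{k<L}\frac1{R_k}\sum_{j\in Z_k}\sigma^*(X_j).$$
Both are bounded random variables. The event $J\ge j$, the set $X_j$ and the number $t_j$ are determined before the $j$th random draw. The conditional probability that $j$ enters $Z_k$ is at most $t_jR_k$. Therefore
$$\mathbb E\,Y\le L\,\mathbb E\,S. \tag{11}$$

For the point of Lemma 7 at the stopping time, the bound on the loads gives
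$$\sum_{j\le J}t_jW_j(a^*)\le L\sum_{k=1}^L\Bigl(\frac{\|d_k^*\|}{R_k}+2n\Bigr)\le L(1+12Y+2nL).$$
Moreover $\ell_j(a^*)=16\kappa W_j(a^*)-\sigma^*(X_j)$. We have $\Gamma_0^*\ge\Gamma_0(0)$, and $\Gamma_J^*\le\Phi_J(a^*)$ because $wx^*\le\beta$. Using (10) and $16\kappa\le1/(12L^2)$, we obtain
$$\kappa^2J\le2nL^2+\sum_{j\le J}t_j\ell_j(a^*)\le3nL^2+Y/L-S.$$
By (11), $\mathbb E\,J\le3nL^2/\kappa^2=N/4$. So $J=N$ has probability at most $1/4$. If the procedure fails, then $J=N$ or some load exceeds $L-1$. By Lemma 8 the probability of failure is at most $1/2$. This proves the Halfway Lemma. ∎

### Algorithm for Going Halfway

**Input.** $G,f',g',w,\beta,z,R,\varepsilon$ as in the Halfway Lemma.

**Output.** A pair $(x,z')$ as in the lemma, or failure.

*Step 0.* Compute $\mathscr D,z_0,r$ by Lemma 4. Set $\mathscr P_k:=\mathscr D$ for all $k$, and $j:=0$.

*Step 1.*

1.1. By bisection over flow problems, find $\mu$ and $(x,a)$ satisfying (9). If the search fails, report failure. HALT.

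1.2. Approach $z_0+d$ as in Lemma 5. If it is reached, return $(x,z_0+d)$. HALT.

*Step 2.*

2.1. For the blocking set $X$, add $t\ell$ to the objective.

2.2. Draw $\vartheta$, and split $\mathscr P_k$ by $X$ for all $k<L$ with $\vartheta\le tR_k$.

2.3. Increase $j$. If $j<N$, go to Step 1. Otherwise report failure. HALT.

In the application of Lemma 3 all numbers are dyadic. Every constant introduced in a run is a multiple of $2^{-O(L)}$ times $1$, $R$ or $1/R$. A capacity lies on the same dyadic grid as the base at which it is computed, and a flow problem has an optimal solution on the grid of its bounds and demands. The intermediate points of Lemma 5 are discarded. Beyond these constants, a stage therefore adds only $O(1)$ bits to $x,z$ and $F$. All numbers thus have $O(\log U+\log^2(nC))$ bits. Each draw of $\vartheta$ needs only $O(L)$ random bits.

## 6. Intersecting Families and Separation

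For intersecting families, the setting of Theorem 1 of [7], no starting base is needed. Here the oracle receives a vector $z$ satisfying all inequalities $z(X)\le b'(X)$. It returns the least slack of a member that contains $u$ and avoids $v$. As in [7], $v$ may be an extra node lying in no member.

**Theorem 2.** *Let $\mathscr B$ be an intersecting family of nonempty sets, and let $b'$ be submodular on intersecting pairs. Let $b',f,g$ be integer, with finite values at most $U\ge2$ in absolute value. Within the expected bounds of Theorem 1 one can find an integer $x$ with $f\le x\le g$ and $\lambda_x\le b'$ on $\mathscr B$, or disjoint members $B_i$ such that*
$$\rho_f\bigl(\textstyle\bigcup B_i\bigr)-\delta_g\bigl(\bigcup B_i\bigr)>\sum b'(B_i).$$

*Proof.* Adjoin an isolated node $v_0$. Then $\mathscr B$ is a crossing family on $V+v_0$. The vector with entries $-U$ on $V$ and $nU$ at $v_0$ is a base, so Theorem 1 applies.

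Suppose that it returns a set $X$, tight for the final base $z$. All capacities $c(z;v_0,v)$ are infinite and $X\ne V+v_0$, so $v_0\notin X$. Hence each $T(u)$ with $u\in X$ is a tight member of $\mathscr B$ contained in $X$. The components of the hypergraph formed by these sets are disjoint tight members with union $X$ [7, Section 3, Lemma 2]. Their values add up to $z(X)<\rho_f(X)-\delta_g(X)$. ∎

In [7, Section 4] the search for an integer modular function between an intersecting supermodular and an intersecting submodular function is reduced to this problem, on $2n$ nodes and $n$ arrows. Thus, for integer values bounded by $U$, a separating function or a violating family is found with an expected $\tilde O(n^2\log U)$ capacity computations for the two functions. If $U$ is polynomially bounded, the expected time spent outside the oracle is $n^{2+o(1)}$.

## 7. A Lower Bound

**Theorem 3.** *Suppose that a randomized algorithm is given one base, has access to $B$ only through exchange capacities at bases, and decides the solvability of (1) with error probability at most $1/3$. Then it makes $\Omega(n^2)$ calls in expectation on some instance with $n-1$ arrows and $0,1$ data.*

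*Proof.* Let $V$ consist of two nodes $p,q$ and two sets $S,S'$ whose sizes differ by at most one. Take arrows $vp$ $(v\in S')$ and $qu$ $(u\in S)$ with bounds $0,1$, and an arrow $pq$ with both bounds equal to one. The given base is $0$.

If $b=0$, then $B=\{0\}$ and (1) has no solution. For $u\in S$ and $v\in S'$, let $b_{uv}(X)$ be one if $u\in X$ and $v\notin X$, and zero otherwise. Its bases form the segment from $0$ to $\chi_u-\chi_v$, and (1) is solvable.

Let $Q$ be the expected number of calls for $b=0$. All these calls are at the base $0$, and some pair $(u,v)\in S\times S'$ is asked with probability at most $Q/(|S||S'|)$. Until that pair is asked, the runs for $b=0$ and $b_{uv}$ coincide. The probabilities of the answer "solvable" must differ by at least $1/3$. Hence $Q\ge|S||S'|/3$. ∎

The same example shows that the single value $b(S)$ may require $\Omega(n^2)$ calls, and hence so may a greedy vector.

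We have not tried to minimize the power of the logarithm in Theorem 1; the proof gives the exponent $22$. Whether the factor $\log U$ can be removed, and whether the bound can be attained deterministically, remain open here.
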